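# Linear relaxations of subexponential size that approximate the theta bound for the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear lift-and-project relaxations of the stable set problem often come close to the Lovász theta bound in computations. We ask how large a linear program must be to guarantee this. For every fixed $\varepsilon>0$, every graph on $n$ vertices has an explicit linear extended formulation with $\exp(n/\log^{2-o(1)}n)$ inequalities whose bound is at most $1+\varepsilon$ times the theta bound, for all non-negative weights. If the maximum degree is bounded, level $O(n^{1-\delta})$ of the Sherali–Adams hierarchy suffices, where $\delta>0$ depends on $\varepsilon$ and on the degree. By contrast, approximating the weighted stability number is known to require size $2^{\Omega(n)}$. With weaker exponents, both results extend to the semidefinite version of the $M(K,K)$ relaxation. The extension rests on a general fact: a symmetric matrix with unit diagonal, whose principal submatrices of order $n^{1-\delta(\varepsilon)}$ are positive semidefinite, is entrywise within $\varepsilon$ of a positive semidefinite matrix when $n$ is large. It follows that linear programs of size $\exp(n^{1-\Omega(1)})$ approximate the maximum cut within the Goemans–Williamson factor $0.878$. All bounds are asymptotic. For the theta bound and $\varepsilon\le 1/500$, size $\exp(n^{\Omega(1)})$ is necessary on some graphs.

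**Keywords** Stable set problem · Theta function · Lift-and-project operators · Extended formulations

**Mathematics Subject Classification** 90C27 · 90C22 · 90C57

## 1 Introduction

Consider a graph $G=(V,E)$ on $n$ vertices, with weights $w\in\mathbb R^V_+$. The stable set problem (SSP) asks for the largest weight $\alpha_w(G)$ of a set of pairwise non-adjacent vertices. Equivalently, one maximizes $w^Tx$ over

$$\mathrm{STAB}(G)=\mathrm{conv}\{x\in\{0,1\}^V:\ x_u+x_v\le 1\ \ (\{u,v\}\in E)\}.$$

Dropping integrality gives the polytope $\mathrm{FRAC}(G)$. Adding the inequality $x(C)=\sum_{v\in C}x_v\le1$ for every clique $C$ gives $\mathrm{QSTAB}(G)$. The semidefinite programming (SDP) bound $\theta(G,w)$ of Lovász [17] is usually much stronger than either. It is the maximum of $w^Tx$ over a convex body $\mathrm{TH}(G)$ lying between $\mathrm{STAB}(G)$ and $\mathrm{QSTAB}(G)$ [11].

Branch-and-cut codes work with linear programs (LPs), so one would like to have the strength of $\theta$ without a semidefinite constraint. Giandomenico, Letchford, Rossi and Smriglio [8] applied the $M(K,K)$ operator of Lovász and Schrijver [18] to $\mathrm{QSTAB}(G)$. Giandomenico, Rossi and Smriglio [9] then localized this relaxation and projected it to obtain cutting planes. Their bounds use only products of linear inequalities, yet they are often close to $\theta$ and sometimes better, especially on sparse graphs.

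These experiments raise the question of whether products of linear inequalities can replace semidefiniteness on every graph. Listing all stable sets does so with at most $2^n$ inequalities. To our knowledge, no formulation of size $2^{o(n)}$ was known to come within a factor $1+\varepsilon$ of $\theta$, even for bounded degree. Moreover, Pelleriti and Pokutta [21] have proved that no such formulation comes within a constant factor of $\alpha_w$ on all graphs.

We show that the answer for $\theta$ is different. Let $\varepsilon>0$ be fixed and $n$ large.

- On graphs of bounded degree, products of $n^{1-\delta}$ inequalities give a relaxation contained in $(1+\varepsilon)\mathrm{TH}(G)$. Here $\delta>0$ depends on $\varepsilon$ and on the degree (Theorem 2).
- Every graph has a linear relaxation contained in $(1+\varepsilon)\mathrm{TH}(G)$ of size $\exp(n/\log^{2-o(1)}n)$ (Theorem 3). For $\varepsilon\le1/500$, some graphs require size $\exp(n^{\Omega(1)})$ (Theorem 4).
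- With a smaller $\delta$, and with size $\exp(n/\log^{1/6}n)$ for general graphs, the same holds for the semidefinite version of $M(K,K)$. This relaxation dominates all the lift-and-project relaxations in Table 3 of [9] (Theorem 6).

The last result follows from a statement about matrices that does not involve stable sets (Theorem 5). That statement also shows that the Sherali–Adams hierarchy attains the ratio $0.878$ for the maximum cut problem at level $n^{1-\Omega(1)}$, on all graphs (Corollary 1).

Section 2 defines the relaxations and reviews earlier work. Section 3 proves the basic matrix inequality, and Sect. 4 applies it to the theta body. Section 5 removes the sparsity assumption from the matrix inequality and derives the remaining results. Section 6 lists what is left open.

## 2 Survey of relaxations

Logarithms are natural. We write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, and $A\succeq0$ when $A$ is positive semidefinite (psd). The set of neighbours of $T\subseteq V$ is $\Gamma(T)$.

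Polynomials in the variables $x_v$ are always reduced by the rules $x_v^2=x_v$, and $x_ux_v=0$ for $\{u,v\}\in E$. A *functional of degree $k$* is a linear map $L$ from the reduced polynomials of degree at most $k$ to $\mathbb R$, with $L(1)=1$. Its *point* is the vector $(L(x_v))_{v\in V}$.

### 2.1 Semidefinite relaxations

The body $\mathrm{TH}(G)$ consists of the points of the functionals of degree two such that

$$L(h^2)\ge0\qquad(h\text{ affine}).\tag{1}$$

Equivalently, $x\in\mathrm{TH}(G)$ if some symmetric matrix $X$ has diagonal $x$, vanishes on the edges and satisfies $X-xx^T\succeq0$.

Let $\mathcal F(G)$ consist of the variables $x_v$ and the functions $1-x(C)$, where $C$ is any clique, possibly empty. The $M(K,K)$ relaxation of [8,9] imposes

$$L(fg)\ge0\qquad(f,g\in\mathcal F(G)),\tag{2}$$

and its set of points is $\mathrm N(K,K)$. We denote by $\mathrm N_+^{KK}(G)$ the set of points of functionals satisfying both (1) and (2). It is contained in $\mathrm{TH}(G)$, in $\mathrm N_+(\mathrm{FRAC}(G))$, in $\mathrm N(K,K)$, and hence in the closure $\cap_j\mathrm N_j(K,K)$ of [9].

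**Lemma 1** *Let $\mathcal Q$ stand for $\mathrm{TH}$ or $\mathrm N_+^{KK}$.*

(a) *If $x\in\mathcal Q(G)$ and $0\le y\le x$, then $y\in\mathcal Q(G)$.*

(b) *Let $T$ be stable, let $W$ be disjoint from $T\cup\Gamma(T)$, and let $y\in\mathcal Q(G[W])$. The vector equal to $1$ on $T$, to $y$ on $W$ and to $0$ elsewhere lies in $\mathcal Q(G)$.*

*Proof* For (b), substitute $1$ for the variables in $T$ and $0$ for those outside $T\cup W$. This respects the reduction rules, preserves affine functions, and maps $\mathcal F(G)$ into $\mathcal F(G[W])\cup\{0\}$. Compose it with a functional whose point is $y$. In the same way, the substitution $x_v=0$ shows that $\mathcal Q(G)$ is closed under setting a coordinate to zero. Convexity then gives (a). □

### 2.2 Linear relaxations

A *linear relaxation* is a polyhedron $P\supseteq\mathrm{STAB}(G)$ given as the projection of a linear system. Its *size* is the number of inequalities in the system. It may depend on $G$ but not on the weights. If $P\subseteq(1+\varepsilon)\mathrm{TH}(G)$, then

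$$\alpha_w(G)\le\max_{x\in P}w^Tx\le(1+\varepsilon)\,\theta(G,w)\qquad(w\ge0).$$

We use the following form of the Sherali–Adams relaxation [22]. The polytope $\mathrm{SA}_k(G)$ consists of the points of the functionals of degree $k$ such that

$$L\Big(\prod_{u\in I}x_u\prod_{v\in J}(1-x_v)\Big)\ge0\qquad(I\cap J=\emptyset,\ |I|+|J|\le k).\tag{3}$$

For $k\le n$ its size is at most $(2en/k)^k$. For each set $U$ of at most $k$ vertices, the numbers in (3) with $I\cup J=U$ form a probability distribution on the stable subsets of $U$. On polynomials in the variables of $U$, the functional $L$ is the expectation under this distribution.

All constraints of $\mathrm{SA}_k(G)$ follow from products of at most $k+1$ edge and bound inequalities. They are therefore generated by repeating the multiplication step of $M(K,K)$ a total of $\lceil\log_2(k+1)\rceil$ times, with no projection in between.

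### 2.3 SDP versus LP relaxations

The protocol of Yannakakis [23] gives a linear relaxation of size $n^{O(\log n)}$ inside $\mathrm{QSTAB}(G)$. Eisenbrand, Fiorini, Rohwedder and Wei [7] construct extended formulations that approximate the Gomory closure of packing problems. For $\mathrm{STAB}(G)$ itself, linear size gives a factor $O(\sqrt n)$ [2]. Every constant factor requires size $\exp(\Omega(n))$ on some graphs of bounded degree, even for semidefinite formulations [21].

The closest earlier results concern the maximum cut problem. O'Donnell and Schramm [19] showed that Sherali–Adams certifies strong cut bounds on graphs with small non-trivial eigenvalues. Hopkins, Schramm and Trevisan [13] showed that, for every $a>0$, level $n^a$ achieves a ratio $1/2+\varepsilon(a)$ on all graphs, with $\varepsilon(a)>0$. Both papers propagate local information along walks, and we take this idea from them. Their guarantees are weaker than the semidefinite bound, whereas the loss here is arbitrarily small. On the negative side, a ratio bounded away from $1/2$ requires level $n^{\Omega(1)}$ [4], and size $\exp(n^{\Omega(1)})$ for any LP [15].

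**Table 1** Size of linear relaxations contained in a multiple of a target body, for fixed $\varepsilon>0$ and large $n$

| Target | Graphs | Factor | Size | Source |
|---|---|---|---|---|
| $\mathrm{QSTAB}$ | all | $1$ | $n^{O(\log n)}$ suffices | [23] |
| $\mathrm{STAB}$ | some, of bounded degree | any constant | $\exp(\Omega(n))$ needed | [21] |
| $\mathrm{TH}$, $\mathrm N_+^{KK}$ | bounded degree | $1+\varepsilon$ | $\exp(n^{1-\delta})$ suffices | Theorems 2, 6 |
| $\mathrm{TH}$ | all | $1+\varepsilon$ | $\exp(n/\log^{2-o(1)}n)$ suffices | Theorem 3 |
| $\mathrm N_+^{KK}$ | all | $1+\varepsilon$ | $\exp(n/\log^{1/6}n)$ suffices | Theorem 6 |
| $\mathrm{TH}$ | some | $1.002$ | $\exp(n^{\Omega(1)})$ needed | Theorem 4 |

## 3 Locally semidefinite matrices

A symmetric matrix $Y$ is *$k$-psd* if all its principal submatrices of order at most $k$ are psd. The covariance matrix of a Sherali–Adams solution has this property.

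We want to show that $\langle M,Y\rangle$ is almost non-negative when $M$ is sparse and positive definite. We write $M$ as a sum of rank-one psd matrices of small support, minus a very small remainder. The first part is handled by the definition of $k$-psd. For the remainder a crude bound is enough, and it comes from an averaging argument used by Blekherman, Dey, Molinaro and Sun [3].

**Lemma 2** *Let $Y$ be $k$-psd of order $N$, with $2\le k\le N$. If $0\preceq R\preceq\rho I$, then $\langle R,Y\rangle\le2\rho\,(N/k)\operatorname{tr}Y$.*

*Proof* Average the principal submatrices of order $k$, each padded with zeros. Diagonal entries receive weight $k/N$, and the other entries receive weight $k(k-1)/(N(N-1))$. Hence the matrix $Y'$ obtained from $Y$ by multiplying its diagonal by $(N-1)/(k-1)$ is psd. Since $R$ and $Y$ have non-negative diagonals,

$$\langle R,Y\rangle\le\langle R,Y'\rangle\le\rho\operatorname{tr}Y'\le2\rho\,(N/k)\operatorname{tr}Y.\qquad\square$$

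**Lemma 3** *For $0<\eta<1$ and every integer $\ell\ge1$, there are real polynomials $q_1,q_2,r$ of degree at most $\ell$ such that*

$$t=q_1(t)^2+q_2(t)^2-r(t)^2\tag{4}$$

*identically, and $r(t)^2\le4e^{-4\ell\sqrt\eta}$ for $\eta\le t\le1$.*

*Proof* Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put

$$r(t)=T_\ell\Big(\frac{1+\eta-2t}{1-\eta}\Big)\Big/\,T_\ell\Big(\frac{1+\eta}{1-\eta}\Big).$$

The numerator has absolute value at most $1$ on $[\eta,1]$. The denominator is at least

$$\frac12\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^\ell\ge\frac12e^{2\ell\sqrt\eta}.$$

This proves the bound on $r$.

The roots $t_1,\dots,t_\ell$ of $r$ lie in $(\eta,1)$, and $r(0)=1$. For $t<0$ we therefore have $r(t)=\prod_i(1+|t|/t_i)\ge1+|t|$. It follows that $t+r(t)^2$ is non-negative on the whole real line. A non-negative univariate polynomial of degree $2\ell$ is a sum of two squares of polynomials of degree at most $\ell$, which gives (4). □

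Chebyshev approximation is a classical way to show that functions of sparse matrices are nearly local [6]. The point here is that the error in (4) becomes small enough to absorb the factor $N/k$ in Lemma 2.

**Theorem 1** *Let $M$ be a symmetric matrix of order $N$ with at most $d$ non-zero entries in each row, and suppose that $aI\preceq M\preceq bI$ with $0<a<b$. If $2\le d\le k\le N$ and $Y$ is $k$-psd, then*

$$\langle M,Y\rangle\ \ge\ -\frac{500\,bN}{k^{1+\gamma}}\operatorname{tr}Y,\qquad\text{where }\ \gamma=\frac{4\sqrt{a/b}}{\log d}.$$

*Proof* Put $M'=M/b$, $\eta=a/b$ and $\ell=\lfloor\log k/\log d\rfloor\ge1$. Take $q_1,q_2,r$ from Lemma 3.

The diagonal of $M$ is positive, so the graph of its non-zero off-diagonal entries has maximum degree at most $d-1$. A ball of radius $\ell$ in this graph has at most $d^\ell\le k$ vertices. Each column $z$ of $q_j(M')$ is supported on such a ball, so $z^TYz\ge0$. Summing over the columns gives $\langle q_j(M')^2,Y\rangle\ge0$ for $j=1,2$.

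The spectrum of $M'$ lies in $[\eta,1]$. By (4) and Lemma 2,

$$\langle M',Y\rangle\ge-\langle r(M')^2,Y\rangle\ge-8e^{-4\ell\sqrt\eta}\,\frac Nk\operatorname{tr}Y.$$

Finally, $e^{-4\ell\sqrt\eta}\le e^4k^{-\gamma}$ and $8e^4<500$. □

## 4 On the strength of $\mathrm{SA}_k(G)$

The definition of $\mathrm{TH}(G)$ prescribes only the diagonal and the edge entries of a matrix. The dual matrices are therefore as sparse as the graph, and Theorem 1 applies to them.

**Theorem 2** *Let $0<\varepsilon\le1$, and let $G$ have at most $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. Suppose that the integer $k\ge\Delta+1$ satisfies*

$$k^{1+\gamma}\ge\frac{3000\,\Delta n}{\varepsilon},\qquad\text{where }\ \gamma=\frac{\sqrt{\varepsilon/\Delta}}{\log(\Delta+1)}.\tag{5}$$

*Then $\mathrm{SA}_k(G)\subseteq(1+\varepsilon)\mathrm{TH}(G)$.*

*Proof* Let $x\in\mathrm{SA}_k(G)$ be the point of a functional $L$. By Lemma 1(b), we may discard the vertices with $x_v=0$. Let $N\le n$ vertices remain, and define

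$$C_{uv}=\frac{L(x_ux_v)-L(x_u)L(x_v)}{\sqrt{L(x_u)L(x_v)}}.$$

On any $k$ vertices this is a rescaled covariance matrix, so $C$ is $k$-psd. Its diagonal entries are $1-x_v$, and its edge entries are $-\sqrt{x_ux_v}$.

We claim that some psd matrix $Z$ agrees with $C+\varepsilon I$ on the diagonal and on the edges. This is clear if $N\le k$, so assume that $N>k$.

Let $\mathcal S$ be the space of symmetric matrices supported on the diagonal and the edges. The orthogonal projection of the psd cone onto $\mathcal S$ is closed, because the projection preserves the trace. Its dual cone in $\mathcal S$ consists of the psd members of $\mathcal S$. Thus the claim is equivalent to

$$\langle M,C\rangle\ge-\varepsilon\operatorname{tr}M\qquad(M\in\mathcal S,\ M\succeq0).\tag{6}$$

By continuity, we may assume that the diagonal part $D$ of $M$ is positive definite. Put $M_0=D^{-1/2}MD^{-1/2}$ and $Y=D^{1/2}CD^{1/2}$. Then $Y$ is $k$-psd and $0\le\operatorname{tr}Y\le\operatorname{tr}M$. The matrix $M_0$ is psd with unit diagonal, so its entries lie in $[-1,1]$ and $M_0\preceq(\Delta+1)I$.

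Apply Theorem 1 to $M_0+(\varepsilon/2)I$, with $a=\varepsilon/2$, $b=3\Delta$ and $d=\Delta+1$. The exponent it gives is at least the $\gamma$ in (5). Hence

$$\langle M,C\rangle=\langle M_0,Y\rangle\ge-\Big(\frac\varepsilon2+\frac{1500\,\Delta n}{k^{1+\gamma}}\Big)\operatorname{tr}Y\ge-\varepsilon\operatorname{tr}M.$$

This proves (6) and the claim.

Now put $y=x/(1+\varepsilon)$ and

$$X_{uv}=y_uy_v+\frac{\sqrt{x_ux_v}}{(1+\varepsilon)^2}\,Z_{uv}.$$

Then $X-yy^T\succeq0$, and $X$ vanishes on the edges. Its diagonal entries are $(x_v^2+x_v(1+\varepsilon-x_v))/(1+\varepsilon)^2=y_v$. Therefore $y\in\mathrm{TH}(G)$. □

For fixed $\varepsilon$ and $\Delta$, condition (5) holds with $k=O(n^{1/(1+\gamma)})$. The size is then at most $\exp(n^{1-\delta})$ for any $\delta<\gamma/(1+\gamma)$ and large $n$.

The proof uses (3) only to obtain the inequalities (1) for functions $h$ of at most $k$ variables. So it also shows that these sparse psd constraints approximate the full family.

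### 4.1 Graphs of large degree

Theorem 2 needs its degree bound: on the complete graph, the vector with all entries $1/k$ belongs to $\mathrm{SA}_k(G)$. We remove the vertices of large degree by a disjunction, following the container argument of Kleitman and Winston [14].

**Lemma 4** *Let $\mathcal Q$ stand for $\mathrm{TH}$ or $\mathrm N_+^{KK}$, let $2\le\Delta\le n$, and put $k=\lceil n/\Delta\rceil$. Suppose that $\mathrm{SA}_k(H)\subseteq(1+\varepsilon)\mathcal Q(H)$ for all graphs $H$ with at most $n$ vertices and maximum degree at most $\Delta$. Then every graph $G$ on $n$ vertices has a linear relaxation $P\subseteq(1+\varepsilon)\mathcal Q(G)$ of size $\exp(O(n\log\Delta/\Delta))$.*

*Proof* For a stable set $T$, put $R_T=V\setminus(T\cup\Gamma(T))$. Let $W_T$ consist of the vertices of $R_T$ with at most $\Delta$ neighbours in $R_T$. Let $P_T$ be the set of vectors that equal $1$ on $T$, vanish outside $T\cup W_T$, and restrict on $W_T$ to a point of $\mathrm{SA}_k(G[W_T])$. Define

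$$P=\mathrm{conv}\bigcup\{P_T:\ T\text{ stable},\ |T|\le n/\Delta\}.$$

The hypothesis and Lemma 1 give $P_T\subseteq(1+\varepsilon)\mathcal Q(G)$. By convexity, the same holds for $P$.

Let $S$ be a stable set. Start with $T=\emptyset$. While some vertex of $S\setminus T$ has more than $\Delta$ neighbours in $R_T$, add it to $T$. Each step removes more than $\Delta$ vertices from $R_T$, so the process ends with $|T|\le n/\Delta$. At that point $S\setminus T\subseteq W_T$, and the incidence vector of $S$ lies in $P_T$. Hence $\mathrm{STAB}(G)\subseteq P$.

There are at most $(e\Delta)^{n/\Delta}$ sets $T$, and each $P_T$ has size at most $(2e\Delta)^k$. The formulation of Balas [1] for the convex hull of a union of polytopes has size at most $(e\Delta)^{n/\Delta}((2e\Delta)^k+1)$. □

**Theorem 3** *For every $0<\varepsilon\le1$ and all $n\ge n_0(\varepsilon)$, every graph $G$ on $n$ vertices has a linear relaxation $P\subseteq(1+\varepsilon)\mathrm{TH}(G)$ of size*

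$$\exp\Big(O\Big(\frac{n(\log\log n)^5}{\varepsilon\log^2n}\Big)\Big).$$

*Proof* Take $\Delta=\lfloor\varepsilon\log^2n/(400(\log\log n)^4)\rfloor$ and $k=\lceil n/\Delta\rceil$. For large $n$ we have $\Delta\ge2$, $k\ge\sqrt n\ge\Delta+1$ and $\log(\Delta+1)\le2\log\log n$. The exponent in (5) then satisfies $\gamma\ge10\log\log n/\log n$, so

$$k^\gamma\ge\log^5n\ge3000\,\Delta^2/\varepsilon.$$

Thus (5) holds, and the result follows from Theorem 2 and Lemma 4. □

### 4.2 A lower bound

The size in Theorem 3 cannot be made quasi-polynomial. We deduce this from two known results on the maximum cut value $\mathrm{mc}(H)$ of a graph $H$.

First, Goemans and Williamson [10] proved that, for any unit vectors $a_i$,

$$\mathrm{mc}(H)\ge0.8785\sum_{\{i,j\}\in E(H)}\frac{1-a_i^Ta_j}{2}.\tag{7}$$

The same inequality holds with non-negative edge weights.

Second, consider a polyhedron containing one point for each cut of an $N$-element set. Suppose that each graph $H$ on this set is assigned a linear objective which takes the correct cut value at all these points. Kothari, Meka and Raghavendra [15], building on [4], proved that for each $\rho<2$ there is $c>0$ with the following property. For infinitely many $N$, if the LP optimum is at most $\rho\cdot\mathrm{mc}(H)$ for all $H$, then the polyhedron needs at least $2^{N^c}$ inequalities.

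**Theorem 4** *There is $c'>0$ such that, for infinitely many $n$, some graph $G$ on $n$ vertices has no linear relaxation $P\subseteq1.002\,\mathrm{TH}(G)$ of size less than $2^{n^{c'}}$.*

*Proof* The graph $G$ has adjacent vertices $i_0,i_1$ for each $i\le N$. For each ordered pair $i\ne j$, it has a vertex $t_{ij}$ adjacent to $i_0$, $j_1$ and $t_{ji}$. Thus $n=N^2+N$. Put

$$s_i=1-x_{i_0}-x_{i_1},\qquad s_{ij}=1-x_{t_{ij}}-x_{t_{ji}}.$$

For a graph $H$ on $\{1,\dots,N\}$ with $m$ edges, let $s(x)=\sum_{\{i,j\}\in E(H)}(s_i+s_j+s_{ij})$. Then $s(x)=3m-w^Tx$ for some $w\ge0$.

A cut $z\in\{0,1\}^N$ gives the stable set $\{i_{z_i}:i\le N\}\cup\{t_{ij}:z_i=1,\ z_j=0\}$. On this set, $w^Tx-2m$ is the value of the cut. The constant term can be represented by a variable fixed to $1$. It therefore suffices to show that $w^Tx-2m\le1.96\,\mathrm{mc}(H)$ on $1.002\,\mathrm{TH}(G)$.

Let $x\in\mathrm{TH}(G)$ be the point of $L$. By (1), $L(fg)$ is a semi-inner product on affine functions; write $\|\cdot\|$ for its seminorm. The affine functions $s_i$ and $s_{ij}$ equal their own squares, so $\|s_i\|^2=L(s_i)$ and $\|s_{ij}\|^2=L(s_{ij})$.

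The functions $x_{i_1}-x_{t_{ij}}$ and $x_{i_0}-x_{t_{ji}}$ have product zero and sum $s_{ij}-s_i$. Hence $\|x_{i_1}-x_{t_{ij}}\|\le\|s_i\|+\|s_{ij}\|$, and likewise with $i$ and $j$ exchanged. It follows that

$$\|x_{i_1}+x_{j_1}-1\|^2\le(\|s_i\|+\|s_j\|+3\|s_{ij}\|)^2\le11\,L(s_i+s_j+s_{ij}).$$

The functions $a_i=2x_{i_1}-1$ have norm one, and $(1-L(a_ia_j))/2=1-\|x_{i_1}+x_{j_1}-1\|^2$. So (7) gives $\mathrm{mc}(H)\ge0.8785\,(m-11s(x))$.

If $\mathrm{mc}(H)\le0.6m$, then $s(x)\ge0.028m$ throughout $\mathrm{TH}(G)$. On $1.002\,\mathrm{TH}(G)$ the objective is then at most

$$1.002\cdot2.972m-2m\le0.98m\le1.96\,\mathrm{mc}(H),$$

because $\mathrm{mc}(H)\ge m/2$. If $\mathrm{mc}(H)>0.6m$, then $s(x)\ge0$ on $\mathrm{TH}(G)$ bounds the objective by $1.006m\le1.96\,\mathrm{mc}(H)$. □

## 5 Dense constraints

The products (2) involve all entries of the moment matrix, so their dual matrices are dense even when $G$ is sparse. We therefore need a psd matrix that is close to the given one in every entry. Let $\mathcal E_n$ be the set of psd matrices of order $n$ with unit diagonal. The next theorem is an additive counterpart of the local-to-global questions for metric embeddings studied in [5].

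**Theorem 5** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1$, and let $Y$ be a $k$-psd matrix of order $n$ with unit diagonal, where*

$$k^{1+c\varepsilon}\ge Cn/\varepsilon^4.\tag{8}$$

*Then some $Z\in\mathcal E_n$ satisfies $|Z_{ij}-Y_{ij}|\le\varepsilon$ for all $i,j$.*

The proof makes a separating matrix sparse by sampling. It then bounds the degrees with expanders, as in the reduction of Papadimitriou and Yannakakis [20]. We use two standard facts.

- *Grothendieck's inequality* [16]. If a square matrix $A$ satisfies $a^TAb\le\tau$ for all $a,b\in\{-1,1\}^n$, then $\langle A,Z\rangle\le2\tau$ for all $Z\in\mathcal E_n$.
- *Expanders* [12]. There are constants $d_0\ge1$ and $c_0>0$ such that every finite set carries a graph of maximum degree at most $d_0$ whose Laplacian $\Lambda$ satisfies $\xi^T\Lambda\xi\ge c_0|\xi|^2$ whenever the entries of $\xi$ sum to zero.

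*Proof* Put $\tau=\varepsilon/6$, $d=d_0+2$ and $C_1=4+12d_0/c_0$. We take

$$c=\frac{2}{3\sqrt{C_1}\log d}<1,\qquad C=\max\{d^2,\ 5000\cdot6^4C_1\}.$$

Then (8) implies $k\ge d$. In particular $|Y_{ij}|\le1$. We may assume that $k<n$, since otherwise $Y\in\mathcal E_n$.

Suppose that no suitable $Z$ exists. Separate $\mathcal E_n$ from the box of radius $\varepsilon$ around $Y$, within the symmetric matrices of unit diagonal. This gives a symmetric $Q$ with zero diagonal and $\sum_{i,j}|Q_{ij}|=1$ such that

$$\langle Q,Y\rangle>\max_{Z\in\mathcal E_n}\langle Q,Z\rangle+6\tau.$$

*Sampling.* Draw $m=\lceil4n/\tau^2\rceil$ ordered pairs $(i_e,j_e)$ independently, choosing $(i,j)$ with probability $|Q_{ij}|$. Let $\sigma_e$ be the sign of $Q_{i_ej_e}$. Form $Q'$ by adding $\sigma_e/m$ to position $(i_e,j_e)$ for each $e$, so that the mean of $Q'$ is $Q$.

Consider the $4^n+1$ inequalities

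$$a^T(Q'-Q)b\le\tau\quad(a,b\in\{-1,1\}^n),\qquad\langle Q-Q',Y\rangle\le\tau.$$

By Hoeffding's inequality, each fails with probability at most $e^{-m\tau^2/2}\le e^{-2n}$. So some sample satisfies them all. Fix it, and put $\bar Q=(Q'+Q'^T)/2$ and $s=\max_{Z\in\mathcal E_n}\langle\bar Q,Z\rangle$. Grothendieck's inequality gives

$$\langle\bar Q,Y\rangle>s+3\tau.\tag{9}$$

Put $N=2m\le10n/\tau^2$, and let $n_i$ be the number of sampled pairs containing $i$. The SDP defining $s$ and its dual are both strictly feasible. Hence there is $y\in\mathbb R^n$ with $\mathrm{Diag}(y)\succeq\bar Q$ and $\sum_iy_i=s$. Complementary slackness with an optimal $Z$ gives $y_i=(\bar QZ)_{ii}$. Therefore $|y_i|\le n_i/N$.

*Splitting.* Create a new index for each of the $N$ ends of the sampled pairs. Let $\pi(p)$ be the original index of the end $p$, and call $\pi^{-1}(i)$ a *class*. Define the following matrices of order $N$.

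- $\tilde Y_{pq}=Y_{\pi(p)\pi(q)}$. This matrix is $k$-psd and has unit diagonal.
- $A_{pq}=A_{qp}=\sigma_e$ if $p,q$ are the two ends of the pair $e$, and all other entries of $A$ are zero.
- $D$ is diagonal, with $D_{pp}=Ny_i/n_i$ for $i=\pi(p)$.
- $\Lambda$ is the Laplacian of a disjoint union of expanders, one on each class.

The matrix $B=D-A$ has operator norm at most $2$. By (9),

$$\langle B,\tilde Y\rangle=N(s-\langle\bar Q,Y\rangle)<-3\tau N.$$

Also $\langle\Lambda,\tilde Y\rangle=0$, because $\tilde Y_{pq}=1$ whenever $p$ and $q$ are in the same class. Hence

$$M=B+2\tau I+\frac{6}{c_0\tau}\Lambda\qquad\text{satisfies}\qquad\langle M,\tilde Y\rangle<-\tau N.\tag{10}$$

*The spectrum of $M$.* Write $\xi\in\mathbb R^N$ as $\xi'+\xi''$, where $\xi'_p=u_{\pi(p)}$ is constant on each class and $\xi''$ sums to zero on each class. Then

$$\xi'^TB\xi'=Nu^T(\mathrm{Diag}(y)-\bar Q)u\ge0.$$

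Consequently,

$$\xi^TB\xi\ge-4|\xi'||\xi''|-2|\xi''|^2\ge-\tau|\xi'|^2-\frac6\tau|\xi''|^2.$$

Since $\xi^T\Lambda\xi\ge c_0|\xi''|^2$, we get $M\succeq\tau I$. Since $\Lambda\preceq2d_0I$, we also get $M\preceq(C_1/\tau)I$.

Each row of $M$ has at most $d$ non-zero entries. Theorem 1 applies, with $\gamma=4\tau/(\sqrt{C_1}\log d)=c\varepsilon$ and $\operatorname{tr}\tilde Y=N$. Together with (10), it gives

$$k^{1+c\varepsilon}<\frac{500\,C_1N}{\tau^2}\le\frac{5000\,C_1n}{\tau^4}\le\frac{Cn}{\varepsilon^4}.$$

This contradicts (8). □

### 5.1 The semidefinite $M(K,K)$ relaxation

The matrix given by Theorem 5 may violate the edge equations and the products (2) by small amounts. We repair both by mixing in random stable sets.

**Theorem 6** *Let $0<\varepsilon\le1$, and let $c,C$ be the constants of Theorem 5.*

(a) *Let $G$ have at most $n$ vertices and maximum degree less than the integer $D$. Put $\tau=\varepsilon/(256D^4)$. If $k\ge2D$ and $k^{1+c\tau}\ge C(n+1)/\tau^4$, then $\mathrm{SA}_k(G)\subseteq(1+\varepsilon)\mathrm N_+^{KK}(G)$.*

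(b) *For $n\ge n_0(\varepsilon)$, every graph $G$ on $n$ vertices has a linear relaxation $P\subseteq(1+\varepsilon)\mathrm N_+^{KK}(G)$ of size at most $\exp(n/\log^{1/6}n)$.*

*Proof* (a) Let $L$ satisfy (3). Cliques have at most $D$ vertices, so each product in (2) involves at most $2D\le k$ variables. Hence $L$ satisfies (2).

Put $z_0=1$ and $z_v=1-2x_v$. The matrix $(L(z_iz_j))$ is $k$-psd with unit diagonal. By Theorem 5, it is entrywise within $\tau$ of a psd matrix $Z$ with unit diagonal. Define $L'$ on multilinear polynomials of degree at most two by $L'(z_iz_j)=Z_{ij}$, without imposing the edge rule. Then $L'$ is non-negative on squares of affine functions, and it differs from $L$ by at most $\tau$ on each monomial in $x$.

Obtain $L''$ from $L'$ by resetting the values of the edge monomials to zero. For $h=h_0+\sum_vh_vx_v$ and $f,g\in\mathcal F(G)$, we have

$$L''(h^2)\ge-D\tau\sum_vh_v^2,\qquad L''(fg)\ge-4D^2\tau,\qquad L''(x_v)\ge L(x_v)-\tau.\tag{11}$$

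The first bound uses $2\sum_{\{u,v\}\in E}|h_uh_v|\le D\sum_vh_v^2$. The second holds because $fg$ expands into at most $(D+1)^2\le4D^2$ signed monomials.

Colour $G$ properly with $D$ colours. Choose a colour uniformly, and keep each vertex of that colour independently with probability $1/2$. Let $R_1$ be the expectation for this random stable set. Conditioning on the colour gives

$$R_1(h^2)\ge\frac1{4D}\sum_vh_v^2,\qquad R_1(x_v)=\frac1{2D}.\tag{12}$$

Next, mark each vertex independently with probability $p=1/(4D)$, and keep the marked vertices that have no marked neighbour. Let $R_2$ be the expectation for this random stable set. We claim that every product $fg$ that does not reduce to zero satisfies

$$R_2(fg)\ge p^2(1-2Dp)=\frac1{32D^2}.\tag{13}$$

Indeed, $fg=1$ whenever all of a set $I$ and none of a set $J$ is marked, where:

- for $x_ux_v$ with $u,v$ equal or non-adjacent, $I=\{u,v\}$ and $J=\Gamma(I)$;
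- for $x_v(1-x(C'))$ with $v\notin C'$, $I=\{v\}$ and $J=\Gamma(I)\cup C'$;
- for $(1-x(C'))(1-x(C''))$, $I=\emptyset$ and $J=C'\cup C''$.

In each case $I$ and $J$ are disjoint, $|I|\le2$ and $|J|\le2D$. All other products reduce to zero. This proves (13).

Both $R_1$ and $R_2$ satisfy (1) and (2). Since $\varepsilon/2=128D^4\tau$, the bounds (11)–(13) show that

$$L^*=\frac{1}{1+\varepsilon}\Big(L''+\frac\varepsilon2R_1+\frac\varepsilon2R_2\Big)$$

satisfies (1) and (2), and that $L^*(x_v)\ge L(x_v)/(1+\varepsilon)$ for all $v$. Lemma 1(a) completes the proof of (a).

(b) Take $\Delta=\lfloor\log^{1/5}n\rfloor$, $D=\Delta+1$ and $k=\lceil n/\Delta\rceil$. For fixed $\varepsilon$, we have $\tau\log k=\Omega(\log^{1/5}n)$, whereas $\log(2C\Delta/\tau^4)=O(\log\log n)$. So the conditions of (a) hold for large $n$. Lemma 4 gives size $\exp(O(n\log\log n/\log^{1/5}n))$, which is eventually below the stated bound. □

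### 5.2 The maximum cut problem

At level $k$, the Sherali–Adams relaxation of the maximum cut problem has consistent probability distributions on the signs $z_i\in\{-1,1\}$ of every set of at most $k$ vertices. Its objective is $\sum_{\{i,j\}\in E(H)}w_{ij}(1-Y_{ij})/2$, where $Y_{ij}$ is the expectation of $z_iz_j$.

**Corollary 1** *There is an absolute constant $\delta>0$ such that the following holds for all large $n$. For every graph $H$ on $n$ vertices with non-negative edge weights, $\mathrm{mc}(H)$ is at least $0.878$ times the optimum of the Sherali–Adams relaxation at level $\lceil n^{1-\delta}\rceil$.*

*Proof* Take $\varepsilon=1/2000$ and $0<\delta<c\varepsilon/(1+c\varepsilon)$. The matrix $Y$ is $k$-psd with unit diagonal, so Theorem 5 gives $Z\in\mathcal E_n$ within $\varepsilon$ of it. Replacing $Y$ by $Z$ changes the objective by at most $\varepsilon\sum w_{ij}/2\le\varepsilon\,\mathrm{mc}(H)$. By (7), the objective at $Y$ is therefore at most $(1/0.8785+\varepsilon)\,\mathrm{mc}(H)\le\mathrm{mc}(H)/0.878$. □

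## 6 Conclusions

For every fixed accuracy, the theta relaxation and the semidefinite $M(K,K)$ relaxation can be replaced by linear programs of size $2^{o(n)}$, on all graphs and for all non-negative weights. On graphs of bounded degree, products of linear inequalities suffice and the saving in the exponent is polynomial. By [21], no such replacement exists for the stable set polytope itself.

The formulations are far too large for computation, and they give no guarantee for the single round of products used in [9]. The true size also remains open. For small fixed $\varepsilon$, its logarithm lies between $n^{\Omega(1)}$ and $n/\log^{2-o(1)}n$ for the theta body, and we do not know whether $n^{1-\Omega(1)}$ is possible without a degree bound. It is also open how many projected $M(K,K)$ cuts, of arbitrary rank, are needed to approach $\theta$.
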